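# High-dimensional asymptotics for buffered and covering minimum volume ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies ellipsoids fitted to $N$ independent observations in $\mathbb R^n$ by minimizing the buffered probability of exceedance (bPOE) of the squared Mahalanobis distance, when $n$ and $N$ grow together. The bPOE level is bounded away from one, and level zero gives the minimum volume covering ellipsoid. We find the limits of the rescaled optimal value and of the probability that the fitted ellipsoid misses a new observation. For exponential power distributions, and for iid coordinates with bounded density and all moments finite, the critical sample size is of order $n^{3/2}$, although there are about $n^2/2$ parameters. For every log-concave distribution, the miss probability tends to one if $n^{1+\nu}\le N=o(n^{3/2})$ for some $\nu>0$. For spherical distributions with relative radial fluctuations of order $1/n$ or less, a different limit is derived at $N\asymp n^2$.

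*Keywords:* Stochastic programming; Buffered probability of exceedance; Sample average approximation; Rare events; Minimum volume ellipsoid

## 1. Introduction

For a random vector $\xi\in\mathbb R^n$ and a given volume, the *Minimum Volume Ellipsoid* (MVE) problem asks for the ellipsoid that $\xi$ is least likely to leave. This problem is nonconvex. Mafusalov, Shapiro, and Uryasev (2018) replaced the probability by the *Buffered Probability of Exceedance* (bPOE) and obtained a convex program. Gotoh and Takeda (2008) had introduced the corresponding Conditional Value-at-Risk (CVaR) program for the squared distance. Both sample problems contain the minimum volume covering ellipsoid as an extreme case. CVaR ellipsoids are also used in conformal prediction (Zhang, 2026).

The basic statistical question is how many observations are needed before the fitted ellipsoid and its reported risk can be trusted. Mafusalov et al. (2018) proved consistency and a central limit theorem in fixed dimension. Their experiments with exponential power distributions show a negative bias that is larger for lighter tails, which these theorems do not describe.

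The general bounds for growing dimension count parameters. For the covering ellipsoid, the expected miss probability is at most $n(n+3)/(2N+2)$ (Calafiore & Campi, 2005). Uniform convergence arguments also use order $n^2$ observations (Gao, Shan, Srinivas, & Vijayaraghavan, 2025). Core sets are smaller, but they control an inflated ellipsoid (Kumar & Yildirim, 2005). Exact limits are known for M-estimators of scatter with $N$ proportional to $n$ (Couillet, Pascal, & Silverstein, 2015). Sharp thresholds are known for passing an ellipsoid *through* random points (Bandeira & Maillard, 2025; Koehler & Sohn, 2026). We know of no exact high-dimensional limit for the risk of the covering or the buffered ellipsoid.

This paper derives such limits. For the covering ellipsoid they have the following consequences, where $Z$ is standard normal with distribution function $\Phi$.

- For $N\sim\tau n^{3/2}$ Gaussian observations, its probability content tends to $\Phi(z)$, where $\mathbb E[Z-z]_+=1/(\sqrt2\,\tau)$.
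- For Gaussian samples of polynomial size $N\gg n^{3/2}$, its miss probability is asymptotic to $N^{-1}n^{3/2}\sqrt{\ln(N/n^{3/2})}$.
- For every log-concave distribution and $n^{1+\nu}\le N=o(n^{3/2})$, its probability content tends to zero.
- For $N\sim\tau n^2$ uniform points on a sphere, its volume is asymptotic to that of the ball if and only if $\tau\ge1$.

The exponent $3/2$ has a simple explanation. An observation shortens its own Mahalanobis distance by a relative amount of order $n/N$. This must be compared with the relative thickness of the shell carrying the distribution, which is of order $n^{-1/2}$ in the Gaussian case.

The proofs use the duality between ellipsoids and optimal designs (Titterington, 1975). The trial matrix of Section 3 resembles the identity perturbation used for ellipsoid fitting (Potechin, Turner, Venkat, & Wein, 2023). Section 5 combines leave-one-out expansions (El Karoui, 2018) with Gaussian replacement (Hu & Lu, 2023; Bandeira & Maillard, 2025).

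Section 2 states the sample problem and proves a duality estimate. Section 3 reduces the problem to one dimension. Section 4 derives the $n^{3/2}$ law, treats rare events, and shows that for Gaussian data no estimator avoids this scale. Section 5 treats sample sizes of order $n^2$. Section 6 transfers both limit laws to the unsquared distance used by Mafusalov et al. (2018).

## 2. The sample problem

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. Let
$$G(y,\xi):=(\xi-c)^{\mathsf T}Q(\xi-c),\qquad y=(Q,c),\quad Q\succ0,\quad\det Q=1 .$$
The ellipsoid $\{G(y,\cdot)\le x\}$ has the volume of a ball of radius $\sqrt x$. For $\alpha\in[0,1)$ put
$$\mathcal P_\alpha:=\Big\{p\in\mathbb R_+^N:\sum_ip_i=1,\ \alpha Np_i\le1\Big\},\qquad \rho_\alpha(r_i):=\max_{p\in\mathcal P_\alpha}\sum_ip_ir_i .$$
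Thus $\rho_\alpha$ is the empirical $\mathrm{CVaR}_{1-\alpha}$, and $\rho_0$ is the maximum. For an iid sample $\xi^1,\dots,\xi^N$, consider
$$\hat x:=\min_y\ \rho_\alpha\big(G(y,\xi^i)\big).\tag{2.1}$$
The empirical bPOE at threshold $x$ is at most $\alpha$ exactly when $\rho_\alpha\le x$. Hence $\alpha\mapsto\hat x$ is the inverse of the optimal value function of the bPOE problem.

Let $\hat y$ be a minimizer and $\hat E:=\{G(\hat y,\cdot)\le\hat x\}$. For $\alpha=0$ this is the covering ellipsoid. With $\xi$ independent of the sample, define the *miss probability*
$$\hat P:=\mathrm{Prob}\big(\xi\notin\hat E\mid\xi^1,\dots,\xi^N\big).$$
The set $\hat E$ is affine equivariant, so results on $\hat P$ hold for all nonsingular affine images of the distributions considered. We use coordinates in which $|\xi|$ is close to one, and write
$$\xi=(1+X)^{1/2}u,\qquad |u|=1 .$$
The corresponding sample variables are $X_i$ and $u_i$.

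For $p\in\mathcal P_\alpha$ set
$$m:=\sum_ip_i\xi^i,\qquad M:=n\sum_ip_i(\xi^i-m)(\xi^i-m)^{\mathsf T},\qquad d:=(\det M)^{1/n}.$$
By the inequality of arithmetic and geometric means,
$$\sum_ip_iG(y,\xi^i)=n^{-1}\operatorname{tr}(QM)+(c-m)^{\mathsf T}Q(c-m)\ge d.\tag{2.2}$$
Hence $\hat x\ge d$, and the minimum in (2.1) is attained if $M\succ0$. The next lemma is deterministic, and its implied constants are absolute.

**Lemma 2.1.** *Let $\delta>0$ be sufficiently small, $1/n\le s\le\delta^2$ and $0<\mu\le1/2$. Let $W$ be symmetric and traceless, with $\|W\|\le\delta$ and $h_W:=\|W\|_F^2/n\le s$. Suppose that, for some $p\in\mathcal P_\alpha$,*
$$M\succeq\mu I,\qquad |m|^2\le\min\{s\delta,(\mu n)^{-1}\},\qquad\|M-I+W\|_F^2\le\mu ns\delta^2,\tag{2.3}$$
$$\rho_\alpha\big((\xi^i)^{\mathsf T}(I+W)\xi^i\big)\le n^{-1}\operatorname{tr}M-h_W+s\delta .\tag{2.4}$$
*Then the following holds.*

*(i) Both $\hat x$ and $d$ equal $n^{-1}\operatorname{tr}M-h_W/2+O(s\delta)$.*

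*(ii) Every $y$ with $\sum_ip_iG(y,\xi^i)\le\hat x+s\delta$, in particular $\hat y$, satisfies $Q=(1+h_W/2)I+W+\Delta$, where*
$$\operatorname{tr}\Delta=O\Big(\frac{ns\sqrt\delta}{\mu}\Big),\quad\|\Delta\|_F=O\Big(\frac{\sqrt{ns\delta}+ns\delta}{\mu}\Big),\quad c^{\mathsf T}Qc+\frac{|Qc|}{\sqrt n}=O\Big(\frac{s\sqrt\delta}{\mu^2}\Big).$$

**Proof.** Put $R:=M-I+W$ and $a:=n^{-1}\operatorname{tr}M-1$, so that $|a|\le\sqrt s\,\delta$. Let $\psi(e):=e-1-\ln e$, and note that $\psi(e)\le(e-1)^2/e$. By the Hoffman–Wielandt inequality, the eigenvalues of $M$ are $e_j=1-\omega_j+r_j$, where $\omega_j$ are the eigenvalues of $W$ and $\sum r_j^2\le\mu ns\delta^2$.

Let $f(e)$ be either $2\psi(e)$ or $(e-1)^2/e$. If $|r_j|\le\delta$, then $f(e_j)=(e_j-1)^2(1+O(\delta))$. Otherwise $f(e_j)$ and $(e_j-1)^2$ are both $O(r_j^2/\mu)$. Since $\|M-I\|_F^2=nh_W+O(ns\delta)$, we get $\sum f(e_j)=nh_W+O(ns\delta)$. The two choices of $f$ give
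$$d=1+a-h_W/2+O(s\delta),\qquad n^{-1}\operatorname{tr}M^{-1}=1-a+h_W+O(s\delta).\tag{2.5}$$
Also $\det(I+W)^{-1/n}=1+h_W/2+O(s\delta)$. Taking $c=0$ and $Q$ proportional to $I+W$, we obtain $\hat x\le d+O(s\delta)$ from (2.4). Together with $\hat x\ge d$, this proves (i).

For (ii), put $g:=ns\delta$ and $K:=M^{1/2}QM^{1/2}/d-I$. By (2.2) and (i),
$$0\le\operatorname{tr}K=O(g),\qquad(c-m)^{\mathsf T}Q(c-m)=O(s\delta).$$
As $\det(I+K)=1$, we have $\operatorname{tr}K=\sum\psi(1+k_j)$, where $k_j$ are the eigenvalues of $K$. Separating those greater than one gives $K=K_1+K_2$, with $\|K_1\|_F^2=O(g)$, $K_2\succeq0$ and $\operatorname{tr}K_2=O(g)$. Now
$$Q=dM^{-1}+dM^{-1/2}KM^{-1/2},\qquad \operatorname{tr}Q=d\big(\operatorname{tr}M^{-1}+\operatorname{tr}K+\langle M^{-1}-I,K\rangle\big).$$
The inner product is $O((\sqrt{ns\,g}+g)/\mu)$, so (2.5) gives the bound on $\operatorname{tr}\Delta$. The bound on $\|\Delta\|_F$ follows from $\|K\|_F=O(\sqrt g+g)$, $|d-1|+h_W=O(\sqrt s\,\delta)$, and
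$$M^{-1}-I-W=M^{-1}\big(W^2-R(I+W)\big).$$
Finally, $\|Q\|=O((1+g)/\mu)$. Therefore $c^{\mathsf T}Qc\le O(s\delta)+2\|Q\||m|^2=O(s\delta/\mu^2)$, and $|Qc|^2\le\|Q\|\,c^{\mathsf T}Qc=O(ns^2\delta/\mu^3)$. □

## 3. Reduction to a one-dimensional problem

From now on $n\to\infty$, and $N$ and the distribution depend on $n$. We write $U\prec a$, or $U=O_\prec(a)$, if for all $\varepsilon,D>0$ we have $\mathrm{Prob}(|U|>n^\varepsilon a)\le n^{-D}$ for large $n$.

Let $\Pi_\alpha$ be the set of square integrable random variables $\pi$ with $0\le\pi\le1/\alpha$ and $\mathbb E\pi=1$, where $1/0:=\infty$. With $\lambda:=n/N$, consider
$$v:=\max_{\pi\in\Pi_\alpha}\Big\{\mathbb E[\pi X]-\frac\lambda2\,\mathbb E\pi^2\Big\}.\tag{3.1}$$
Without the quadratic term this is $\mathrm{CVaR}_{1-\alpha}(X)$. The maximizer is
$$\pi=\min\big\{[X-t]_+/\lambda,\ 1/\alpha\big\},\tag{3.2}$$
where $t$ is chosen so that $\mathbb E\pi=1$. For this $\pi$ put $h:=\lambda\mathbb E\pi^2$.

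**Theorem 3.1.** *Fix $\nu\in(0,1/2)$. Let $\alpha$, $N$ and $s$ depend on $n$, with $0\le\alpha\le1-\nu$, $N\le n^{1/\nu}$ and $\max\{\lambda,n^{\nu-1}\}\le s\le n^{-\nu}$. Suppose that:*

*(A1) for each fixed $q$, $\|u^{\mathsf T}Au\|_q\le n^{-1+o(1)}\|A\|_F$, uniformly over symmetric traceless $A$;*

*(A2) for each fixed $q$, $\|X\|_q\le n^{o(1)}s$;*

*(A3) the covariance matrix of $\xi$ under the measure with density (3.2) has smallest eigenvalue at least $n^{-1-o(1)}$.*

*Then*
$$\hat x=1+v+O_\prec(sn^{-\nu/2}),\qquad G(\hat y,\xi)=1+X+h/2+O_\prec(sn^{-\nu/4}).\tag{3.3}$$

The radius and the direction of $\xi$ need not be independent.

**Proof.** Put $\delta:=n^{-\nu/2}$, so that $s\le\delta^2$ and $\sqrt{s/n}\le s\delta$. We construct $p$ and $W$ for Lemma 2.1.

*Scalar estimates.* If $t>0$, then $\lambda\le\mathbb E[X-t]_+\le t^{1-q}\mathbb E|X|^q$ for every $q>1$. If $t<-2\lambda-n^\varepsilon s$, then $\pi\ge1/(1-\nu)$ with probability tending to one, contradicting $\mathbb E\pi=1$. Hence $t\prec s$, and $w:=\lambda\pi$ satisfies the moment bounds in (A2).

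Let $U$ be a scalar or vector function of $\xi$ with $\|U\|_q\le n^{o(1)}a$ for each $q$. Then
$$\mathbb E[\pi|U|]\prec a,\qquad N^{-1}\sum_i\pi_iU_i-\mathbb E[\pi U]\prec a\sqrt{s/n}.\tag{3.4}$$
The first bound follows from Hölder's inequality, since $\|\pi\|_{q/(q-1)}\le\|\pi\|_2^{2/q}$ and $\|\pi\|_2$ is polynomially bounded. The second follows from Rosenthal's inequality, since $\mathbb E[\pi^2|U|^2]/N=\mathbb E[\pi w|U|^2]/n\prec a^2s/n$.

In particular, $h\prec s$ and $\bar\pi:=N^{-1}\sum\pi_i=1+O_\prec(\sqrt{s/n})$. If $\bar\pi\ge1$, set $Np_i:=\pi_i/\bar\pi$. Otherwise let $Np_i$ be the convex combination of $\pi_i$ and $1/(1-\nu)$ that has average one. In both cases $p\in\mathcal P_\alpha$ and
$$Np_i=(1-\epsilon_1)\pi_i+\epsilon_2,\qquad\epsilon_1,\epsilon_2\prec\sqrt{s/n}.\tag{3.5}$$

*Matrix estimates.* Let $S:=\sum w_iu_iu_i^{\mathsf T}$ and write $\mathbb ES=I+B$. The matrix $B$ is traceless, and $\langle B,A\rangle=n\mathbb E[\pi u^{\mathsf T}Au]$ for traceless $A$. Thus $\|B\|_F\prec1$ by (A1) and (3.4).

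Applying (A1) to $ee^{\mathsf T}-I/n$ gives $\|e^{\mathsf T}u\|_q\le n^{-1/2+o(1)}$ for unit vectors $e$. Consequently $N\|\mathbb E[w^2uu^{\mathsf T}]\|\prec s$. The matrix Bernstein inequality (Tropp, 2012), with the summands truncated at $n^\varepsilon s$, yields $\|S-\mathbb ES\|\prec\sqrt s$. In the same way $\|\lambda\sum u_iu_i^{\mathsf T}\|\prec1$. Define the traceless matrix
$$W:=\bar\pi I+B-S=-\sum_i(F_i-\mathbb EF_i),\qquad F_i:=w_i(u_iu_i^{\mathsf T}-I/n).$$
Then $\|W\|\prec\sqrt s$ and $\|W\|_F\prec\sqrt{ns}$. By (A2), (3.4) and (3.5),
$$\Big\|n\sum p_i\xi^i(\xi^i)^{\mathsf T}-S\Big\|\prec s,\qquad m-\mathbb E[\pi\xi]\prec\sqrt{s/n},\qquad\mathbb E[\pi\xi]\prec n^{-1/2}.$$
It follows that
$$|m|^2\prec1/n,\qquad\|M-I+W\|_F^2\prec1+ns^2\le2ns\delta^2 .$$
Moreover, $M$ is within $O_\prec(\sqrt s)$, in operator norm, of $n$ times the covariance matrix in (A3). Hence $\|M^{-1}\|\prec1$.

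*Distances of the sample points.* Let $W_{(i)}$ be the sum defining $W$ without its $i$th term. It is independent of $u_i$, so $u_i^{\mathsf T}W_{(i)}u_i\prec\sqrt{ns}/n$ by (A1). Also $\|\mathbb EF_i\|\prec1/N$. Therefore, simultaneously for all $i$,
$$u_i^{\mathsf T}Wu_i=-w_i+O_\prec(s\delta).\tag{3.6}$$
Since $\|W\|_F^2=\langle W,B\rangle-\sum w_iu_i^{\mathsf T}Wu_i$, relations (3.4) and (3.6) give $h_W=h+O_\prec(s\delta)$. They also give
$$(\xi^i)^{\mathsf T}(I+W)\xi^i=1+X_i-w_i+O_\prec(s\delta).$$
By (3.2), $\pi_i$ maximizes $k(X_i-w_i-t)$ over $0\le k\le1/\alpha$. Hence
$$\rho_\alpha(X_i-w_i)\le t+N^{-1}\sum_i\pi_i(X_i-w_i-t)=\mathbb E[\pi X]-h+O_\prec(s\delta).$$
On the other hand, $n^{-1}\operatorname{tr}M=1+\sum p_iX_i-|m|^2=1+\mathbb E[\pi X]+O_\prec(s\delta)$.

*Conclusion.* For every small $\varepsilon>0$, Lemma 2.1 applies with parameters $n^\varepsilon s$, $n^\varepsilon\delta$ and $\mu=n^{-\varepsilon}$, outside an event of probability smaller than any power of $n$. Part (i) gives the first formula in (3.3). Part (ii), with (A1) applied to the independent vector $u$, gives
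$$G(\hat y,\xi)=(1+X)\big(1+h_W/2+u^{\mathsf T}Wu\big)+O_\prec(s\sqrt\delta).$$
Since $u^{\mathsf T}Wu\prec s\delta$, the second formula follows. □

**Remark 1.** Call $\xi$ *spherical* if $u$ is uniform and independent of $X$. Write $u=g/|g|$ with $g$ standard Gaussian. Then $nu^{\mathsf T}Au=\mathbb E[g^{\mathsf T}Ag\mid u]$, so Jensen's inequality gives
$$\|nu^{\mathsf T}Au\|_q\le Cq\|A\|_F\qquad(\operatorname{tr}A=0).\tag{3.7}$$
This is (A1). The covariance matrix in (A3) is $(1+\mathbb E[\pi X])I/n$, so (A3) follows from (A2).

**Remark 2.** Let $\eta:=\sqrt n\,\xi$ have mean zero and identity covariance. Suppose that $\eta$ is log-concave, or that its coordinates are iid with a fixed bounded density and all moments finite. Then, for all symmetric $A$,
$$\|\eta^{\mathsf T}A\eta-\operatorname{tr}A\|_q\le n^{o(1)}\|A\|_F .$$
In the iid case this is Lemma B.26 of Bai and Silverstein (2010). In the log-concave case the Poincaré constant is $O(\ln n)$ (Klartag, 2023), which gives $q=2$. Higher moments of a quadratic polynomial are comparable with the second (Carbery & Wright, 2001). Thus (A1) holds, and (A2) holds whenever $n^{-1/2}=O(s)$.

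Suppose also that $N=O(n^{3/2})$, and take $s=\lambda$, so that $\|\pi\|_2\le n^{o(1)}$. The one-dimensional marginals of $\eta$ have densities bounded by a constant $L$ (for the iid case see Rudelson & Vershynin, 2015). By the Cauchy–Schwarz inequality, after reweighting by $\pi$ an interval of length $2r$ has probability at most $\|\pi\|_2\sqrt{2Lr}$. This is at most $1/2$ for some $r=n^{-o(1)}$, which proves (A3).

## 4. The $n^{3/2}$ law and rare events

**Theorem 4.1.** *Suppose that one of the following holds:*

*(a) $\sqrt n\,\xi$ has iid standardized coordinates $\eta_j$ with a fixed bounded density and all moments finite, and $\kappa^2:=\mathrm{Var}(\eta_1^2)$;*

*(b) $\xi$ has density proportional to $\exp(-a_n|\xi|^\beta)$, with fixed $\beta>0$ and $\mathbb E|\xi|^2=1$, and $\kappa^2:=4/\beta$.*

*Fix $\alpha\in[0,1)$, let $N/n^{3/2}\to\tau\in(0,\infty)$, and put $\theta:=\kappa\tau$. Let $\pi_*:=\min\{\theta[Z-z]_+,1/\alpha\}$, where $z$ is determined by $\mathbb E\pi_*=1$. Then, in probability,*
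$$\frac{\sqrt n(\hat x-1)}{\kappa}\to\mathbb E[\pi_*Z]-\frac{\mathbb E\pi_*^2}{2\theta},\qquad \hat P\to1-\Phi\Big(\mathbb E[\pi_*Z]-\frac{\mathbb E\pi_*^2}{\theta}\Big).\tag{4.1}$$
*For $\alpha=0$ the second limit is $1-\Phi(z)$, where $\mathbb E[Z-z]_+=1/\theta$.*

**Proof.** By Remarks 1 and 2, Theorem 3.1 applies with $s=\lambda$. In case (b), condition (A2) holds because $a_n|\xi|^\beta$ has the Gamma distribution with shape $n/\beta$. In both cases $\sqrt nX/\kappa\to Z$ in distribution, with convergence of second moments, and $\sqrt n\lambda/\kappa\to1/\theta$. Hence $\sqrt n\,t/\kappa\to z$, and the rescaled expectations in (3.1) converge. Now (4.1) follows from (3.3). For $\alpha=0$ we have $\pi_*(Z-\pi_*/\theta)=\pi_*z$. □

**Remark 3.** For $\alpha>0$ and $\theta\to\infty$, the first limit increases to $\mathrm{CVaR}_{1-\alpha}(Z)$, the value for the centered ball. In case (b) the ball is the population optimum, and $\theta\sim2N/(\sqrt\beta\,n^{3/2})$. Lighter tails therefore give a larger bias relative to the radial spread. This agrees with the direction observed in Table 1 of Mafusalov et al. (2018).

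**Theorem 4.2.** *(i) Let $\xi$ be any nondegenerate log-concave vector. If $n^{1+\nu}\le N=o(n^{3/2})$ and $\alpha\le1-\nu$ for some fixed $\nu>0$, then $\hat P\to1$ in probability.*

*(ii) Let $\xi$ be nondegenerate Gaussian and $\alpha=0$. If $N/n^{3/2}\to\infty$ and $N$ is polynomially bounded in $n$, then*
$$\hat P=(1+o_p(1))\,\frac{n^{3/2}}{N}\sqrt{\ln\frac N{n^{3/2}}}.$$

**Proof.** By affine equivariance, assume that $\sqrt n\,\xi$ has mean zero and identity covariance.

(i) The thin-shell theorem of Klartag and Lehec (2025) states that $\|X\|_2\le C/\sqrt n$, which here is $o(\lambda)$. Since $\|\pi\|_2\ge1$, for large $n$ we have
$$h-\mathbb E[\pi X]\ge\lambda\|\pi\|_2^2-\|X\|_2\|\pi\|_2\ge\lambda-\|X\|_2 .$$
Theorem 3.1 with $s=\lambda$ gives $G(\hat y,\xi)-\hat x\ge\lambda-o_p(\lambda)$.

(ii) Apply Theorem 3.1 with $s=n^{-1/2}$ and small $\nu$. Since $\mathbb E[\pi X]-h=t$, we have
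$$G(\hat y,\xi)-\hat x=X-t+O_\prec(n^{-1/2-\nu/4}),\qquad\mathbb E[X-t]_+=n/N.$$
Here $X=\chi_n^2/n-1$, and $z:=t\sqrt{n/2}$ satisfies $|z|\le n^{o(1)}$. Cramér's moderate deviation theorem gives $\mathbb E[Z-z]_+\sim n^{3/2}/(\sqrt2N)$. Therefore $z\sim\sqrt{2\ln(N/n^{3/2})}$ and
$$\mathrm{Prob}(X>t)\sim1-\Phi(z)\sim z\,\mathbb E[Z-z]_+ .$$
Shifting $z$ by $n^{-\nu/5}$ changes this probability by a factor $1+o(1)$. By Markov's inequality, the exceptional event in $O_\prec$ has conditional probability $o_p(1/N)$ given the sample. □

For Gaussian data, the scale $n^{3/2}$ cannot be avoided by another estimator, even one that does not return an ellipsoid.

**Proposition 4.3.** *Let $\xi\sim\mathcal N(0,\Sigma/n)$, $N/n^{3/2}\to\tau\in(0,\infty)$, $\theta:=\sqrt2\,\tau$, and $x:=1+\zeta\sqrt{2/n}$ with $\zeta$ fixed. Let $V_\Sigma$ be the volume of $\{\xi:\xi^{\mathsf T}\Sigma^{-1}\xi\le x\}$. For every measurable set estimator $\hat S$,*
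$$\limsup_{n\to\infty}\ \inf_{\Sigma\succ0}\ \mathrm{Prob}\big(\xi\in\hat S,\ \operatorname{vol}\hat S\le V_\Sigma\big)\le\Phi\Big(\zeta-\frac1{2\theta}\Big).$$

**Proof.** Give $\Sigma^{-1}$ the prior distribution $\mathrm{Wishart}(n,I)$. Put $k:=N+n$ and $\Psi:=I+n\sum\xi^i(\xi^i)^{\mathsf T}$. Given the sample, $T:=\Psi^{1/2}\Sigma^{-1}\Psi^{1/2}$ is $\mathrm{Wishart}(k,I)$. Hence $\xi':=\sqrt k\,\Psi^{-1/2}\xi$ has a spherical, radially decreasing density that does not depend on the sample. Moreover,
$$|\xi'|^2\overset d=\frac kn\,\frac{\chi_n^2}{\chi^2_{k-n+1}}=\frac{\chi^2_n}n+\frac nk+o_p(n^{-1/2}).$$
Bartlett's decomposition gives $(\det T)^{1/n}/k=1-n/(2k)+o_p(n^{-1/2})$.

Fix $\varepsilon>0$. Outside an event of vanishing probability, the volume constraint implies that $\sqrt k\,\Psi^{-1/2}\hat S$ has at most the volume of a ball of squared radius $x+n/(2k)+\varepsilon/\sqrt n$. Among sets of this volume, the centered ball is the most likely to contain $\xi'$. Its probability tends to $\Phi(\zeta-1/(2\theta)+\varepsilon/\sqrt2)$. This bounds the prior average, and hence the infimum. □

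With $\Sigma$ known, the limit would be $\Phi(\zeta)$.

## 5. Sample sizes of order $n^2$

For the uniform distribution on a ball, $X$ is of order $1/n$, below the range of Theorem 3.1. At the critical sample size, the fitted matrix then adds a random term to the distance of a new observation.

**Theorem 5.1.** *Let $\xi$ be spherical, fix $\alpha\in[0,1)$, and let $N/n^2\to\tau\in(0,\infty)$. Suppose that $nX\to Y$ in distribution and $\sup_n\|nX\|_q<\infty$ for every $q$. With $Z$ standard normal and independent of $Y$, define*
$$J(r):=\sup_{\pi\in\Pi_\alpha}\Big\{\mathbb E\big[\pi(Y+\sqrt2\,rZ)\big]-\frac r{\sqrt\tau}\|\pi\|_2\Big\},\qquad v_*:=\min_{r\ge0}\Big\{\frac{r^2}2+J(r)\Big\},\tag{5.1}$$
*and let $r_*$ be the minimizer. Then $n(\hat x-1)\to v_*$ in probability. The conditional law of $n(G(\hat y,\xi)-1)$ given the sample converges weakly, in probability, to the law of*
$$Y+\sqrt2\,r_*Z+r_*^2/2 .$$

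The function $J$ is convex and lower semicontinuous. It is finite for $r>0$, because $\mathbb E[\pi U]\le t+\|\pi\|_2\|[U-t]_+\|_2$ for every $t$. Thus $r_*$ exists and is unique.

Put $Y_i:=nX_i$ and $\varphi_i:=nu_iu_i^{\mathsf T}-I$. Below, $W$ ranges over the space of symmetric traceless matrices. In this space $\varphi_i$ has mean zero and covariance $\sigma_n^2\,\mathrm{Id}$, where $\sigma_n^2=2n/(n+2)$.

**Lemma 5.2.** *Under the assumptions of Theorem 5.1, fix $b>0$ and a convex nondecreasing function $\ell\ge0$ with bounded second and third derivatives. Let $W_+$ minimize*
$$F(W):=\frac b2\|W\|_F^2+\frac1N\sum_i\ell\big(Y_i+\langle\varphi_i,W\rangle\big).$$
*Then $\|W_+\|\to0$ in probability. Moreover, $\min F$ changes by $o_p(1)$ when the $\varphi_i$ are replaced by independent centered Gaussian matrices with the same covariance.*

**Proof.** Allow each $\varphi_i$ to be of either type. All estimates are uniform in these choices and in $i$, and $O(\cdot)$ refers to every fixed $L^q$ norm. For a deterministic symmetric matrix $A$ and a self-adjoint operator $T$, both types satisfy
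$$\langle\varphi,A\rangle=O(\|A\|_F),\quad\|\varphi\|_F=O(n),\quad\mathbb E\varphi^2=(n-1)I,\quad\mathrm{Var}\langle\varphi,T\varphi\rangle\le Cn^3\|T\|^2.\tag{5.2}$$
For the spherical type, the first bound is (3.7). The last follows from the Poincaré inequality on the sphere, since the gradient in $u$ has norm at most $4n^2\|T\|$. By (5.2), the Gram matrix of the $\varphi_j$ has Frobenius norm $O(n^3)$. Hence $\|\sum e_j\varphi_j\|_F\le O(n^{3/2})|e|$ for all $e\in\mathbb R^N$.

*Removing one observation.* Let $F_-$ be $F$ without its $i$th term. Let $W_-$ be its minimizer and $H\succeq b\,\mathrm{Id}$ its Hessian at $W_-$. Comparison with $W=0$ gives $\|W_-\|_F=O(1)$. Put
$$z:=Y_i+\langle\varphi_i,W_-\rangle,\qquad\gamma:=\langle\varphi_i,H^{-1}\varphi_i\rangle/N .$$
Let $a=a(z,\gamma)$ solve $a=\ell'(z-\gamma a)$. Then $0\le a\le\ell'(z)=O(1)$, $0\le\partial_za\le C$ and $|\partial_\gamma a|\le Ca$.

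Set $D:=-aH^{-1}\varphi_i/N$. We have $\|D\|_F=O(1/n)$ and, by independence, $\langle\varphi_j,D\rangle=O(1/n)$ for $j\ne i$. Taylor's formula gives
$$\nabla F(W_-+D)=N^{-1}\sum_{j\ne i}e_j\varphi_j,\qquad e_j=O(n^{-2}).$$
This gradient is $O(n^{-3/2})$. Strong convexity and a Taylor expansion of $F_-$ now yield
$$\|W_+-W_--D\|_F=O(n^{-3/2}),\qquad N(\min F-\min F_-)=\mathcal E(z,\gamma)+O(1/n),\tag{5.3}$$
where $\mathcal E(z,\gamma):=\ell(z-\gamma a)+\gamma a^2/2$. Note that $\partial_z\mathcal E=a$ and $\partial_\gamma\mathcal E=-a^2/2$. By (5.2), $\gamma-\bar\gamma\to0$ in $L^2$, where $\bar\gamma:=\sigma_n^2\operatorname{tr}H^{-1}/N$ is bounded and independent of the $i$th observation.

*The operator norm.* Stationarity of $W_+$ gives
$$b\operatorname{tr}W_+^4=-\frac1N\sum_i\ell'\big(Y_i+\langle\varphi_i,W_+\rangle\big)\langle\varphi_i,W_+^3\rangle.\tag{5.4}$$
Expand $\langle\varphi_i,W_+^3-W_-^3\rangle$ in powers of $W_+-W_-$. Each linear term is at most $\|W_-\varphi_i\|_F\|W_-\|_F\|W_+-W_-\|_F$. The first factor has $L^2$ norm at most $C\sqrt n$ by (5.2), and the last is $O(1/n)$. The remaining terms are $O(1/n)$. By (5.3), the expectation of the $i$th summand in (5.4) is therefore
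$$\mathbb E\big[a(Y_i+\langle\varphi_i,W_-\rangle,\bar\gamma)\,\langle\varphi_i,W_-^3\rangle\big]+o(1).\tag{5.5}$$

Condition on everything except $\varphi_i$. If $\varphi_i$ is Gaussian, the two inner products have covariance $\sigma_n^2\operatorname{tr}W_-^4\ge0$. Since $a$ is nondecreasing in $z$, the expectation is nonnegative.

If $\varphi_i$ is spherical, the two inner products equal, up to $o(1)$ in every $L^q$,
$$\sum_k\omega_k(g_k^2-1)\quad\text{and}\quad\sum_k\omega_k^3(g_k^2-1).\tag{5.6}$$
Here $\omega_k$ are the eigenvalues of $W_-$ and the $g_k$ are independent standard normal. For each $k$, both $a$ and $\omega_k^3(g_k^2-1)$ are nondecreasing functions of $\omega_kg_k^2$, so their covariance is nonnegative.

Thus (5.5) is at least $-o(1)$ for both types, and $\mathbb E\operatorname{tr}W_+^4\to0$. Hence $\|W_+\|$ and $\|W_-\|$ tend to zero in probability.

*Replacement.* By (5.6) and Lyapunov's theorem, for either type the conditional law of $\langle\varphi_i,W_-\rangle$ approaches $\mathcal N(0,2\|W_-\|_F^2)$. All moments are bounded. So, by (5.3), changing the type of $\varphi_i$ changes $\mathbb E\min F$ by $o(1/N)$, and changing all $N$ types changes it by $o(1)$. Finally, $0\le\min F-\min F_-\le\ell(z)/N$, so $\mathrm{Var}(\min F)\le C/N$ by the Efron–Stein inequality. □

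**Proof of Theorem 5.1.** For $b>0$ consider the linearized problem and its dual,
$$L(b):=\min_W\Big\{\frac b2\|W\|_F^2+\rho_\alpha\big(Y_i+\langle\varphi_i,W\rangle\big)\Big\}=\max_{p\in\mathcal P_\alpha}\Big\{\sum p_iY_i-\frac1{2b}\Big\|\sum p_i\varphi_i\Big\|_F^2\Big\}.\tag{5.7}$$
Choose a saddle point $(\hat W,\hat p)$ as a measurable function of the pairs $(Y_i,\varphi_i)$. Then $b\hat W=-\sum\hat p_i\varphi_i$.

*Step 1: the weights are spread out.* We use the restricted isometry theorem of Adamczak, Litvak, Pajor, and Tomczak-Jaegermann (2011). Take $O(k)$ independent isotropic vectors in $\mathbb R^k$, of norm $\sqrt k$ and with uniformly subexponential marginals. With probability tending to one, every combination of at most $c_0k$ of them with coefficient vector $e$ has squared norm between $k|e|^2/2$ and $2k|e|^2$. Here $c_0>0$ is a constant.

By (3.7), this applies to $\varphi_i/\sigma_n$. Split $\hat p$, in decreasing order, into blocks of the permitted size. The Euclidean norms of all blocks after the first sum to $O(1/n)$. Applying the lower bound to the first block and the upper bound to the others gives
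$$|\hat p|\le C(\|\hat W\|_F+1)/n.$$
There are $O(1)$ blocks, so also $\sum\langle\varphi_i,W\rangle^2\le Cn^2\|W\|_F^2$ for all $W$.

Uniform weights show that $L(b)\ge-O_p(1)$. Therefore
$$\tfrac b2\|\hat W\|_F^2=\sum\hat p_iY_i-L(b)\le O_p(1)\,(\|\hat W\|_F+1),$$
and hence
$$\|\hat W\|_F=O_p(1),\qquad N|\hat p|^2=O_p(1).\tag{5.8}$$

*Step 2: smoothing.* For $\eta>0$, subtract $\eta N|p|^2/2$ inside the maximum defining $\rho_\alpha$. Let $L_\eta$ and $W_\eta$ be the resulting value and minimizer in (5.7). By (5.8) and strong convexity,
$$\tfrac b2\|\hat W-W_\eta\|_F^2\le L(b)-L_\eta\le\eta\,O_p(1).\tag{5.9}$$
Put $\ell_\eta(z):=\max_{0\le k\le1/\alpha}(kz-\eta k^2/2)$. Dualizing the constraint $\sum p_i=1$ gives $L_\eta=\min_tV_N(t)$, where
$$V_N(t):=t+\min_W\Big\{\frac b2\|W\|_F^2+\frac1N\sum\ell_\eta\big(Y_i+\langle\varphi_i,W\rangle-t\big)\Big\}.$$
Since $\ell_\eta'$ is Lipschitz, convolution with a narrow symmetric kernel approximates $\ell_\eta$ uniformly by functions allowed in Lemma 5.2. So the limit of $V_N(t)$ can be computed with Gaussian $\varphi_i$.

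*Step 3: the Gaussian problem.* We use the convex Gaussian min–max theorem (Thrampoulidis, Oymak, & Hassibi, 2015). It compares
$$\min_W\max_\pi\{\pi^{\mathsf T}\Gamma W+f(W,\pi)\}\quad\text{with}\quad\min_W\max_\pi\{|W|\,g^{\mathsf T}\pi+|\pi|\,g'^{\mathsf T}W+f(W,\pi)\},$$
where $W$ is viewed as a vector. Here $\Gamma,g,g'$ have independent standard normal entries, $f$ is continuous and convex–concave, and the domains are compact and convex. The probability that the first value lies outside a given interval is at most twice the corresponding probability for the second. In our case $f$ is strongly convex–concave, so the domains can be enlarged to the unbounded ones by passing to the limit.

In the second problem, the best $W$ of norm $r$ points along $-g'$, and $\sigma_n|g'|/\sqrt N\to\tau^{-1/2}$. The quadratic terms keep $r$ and $|\pi|/\sqrt N$ bounded in probability. The empirical law of $(Y_i,g_i)$ tends to that of $(Y,Z)$ in the quadratic Wasserstein distance. Hence $V_N(t)$ converges in probability to
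$$V(t):=t+\min_{r\ge0}\ \sup_{0\le\pi\le1/\alpha}\Big\{\frac{br^2}2+\mathbb E\Big[\pi(Y+\sqrt2\,rZ-t)-\frac\eta2\pi^2\Big]-\frac r{\sqrt\tau}\|\pi\|_2\Big\}.$$
Constant choices of $\pi$ on either side of one show that $V$ is coercive. As the $V_N$ are convex, $L_\eta\to\min V$ in probability.

Minimization over $t$ restores the constraint $\mathbb E\pi=1$. As $\eta\downarrow0$, the resulting functions of $r$ are continuous, uniformly coercive, and increase to $br^2/2+J(r)$. Their minima therefore converge, and (5.9) gives
$$L(b)\to\min_{r\ge0}\{br^2/2+J(r)\}\quad\text{in probability}.$$

Now take $b=1$. The concave function $L$ has supergradient $\|\hat W\|_F^2/2$ there, and its limit has derivative $r_*^2/2$. Hence $\|\hat W\|_F\to r_*$ in probability.

Next apply Lemma 5.2 to a smooth $\varepsilon$-approximation of $\ell_\eta(\cdot-t)$, with $t$ a minimizer of $V$. Its minimizer has operator norm $o_p(1)$ and is $(2\varepsilon+o_p(1))$-optimal for $L_\eta$. By strong convexity it is within $2\sqrt\varepsilon+o_p(1)$ of $W_\eta$. Letting $\varepsilon$ and then $\eta$ tend to zero in (5.9), we obtain $\|\hat W\|\to0$ in probability.

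*Step 4: return to the ellipsoid.* We check Lemma 2.1 for $\hat p$ and $\hat W$. Given the pairs $(Y_i,\varphi_i)$, the signs of the $u_i$ are independent and symmetric. So $|m|^2=O_p(1/N)$ by (5.8). Put $\epsilon:=\max|X_i|$, so that $\epsilon\prec1/n$. Since $n\sum\hat p_iu_iu_i^{\mathsf T}=I-\hat W$,
$$\|M-I+\hat W\|_F\le\epsilon\sqrt n\,\|I-\hat W\|+n|m|^2=o_p(1).$$

Let $z_i:=X_i+u_i^{\mathsf T}\hat Wu_i$. Then $(\xi^i)^{\mathsf T}(I+\hat W)\xi^i\le1+z_i+\epsilon|z_i|$. For $\epsilon<1$ the right side is increasing in $z_i$, so $\hat p$ attains its $\rho_\alpha$. Also
$$\sum\hat p_iz_i=\sum\hat p_iX_i-h_{\hat W},\qquad\sum\hat p_i|z_i|\le|\hat p|\Big(\sum z_i^2\Big)^{1/2}=O_p(1/n),$$
by Step 1. Thus (2.4) holds with error $o_p(1/n)$.

With probability tending to one, Lemma 2.1 therefore applies with $s=(r_*^2+1)/n$, $\mu=1/2$ and any fixed small $\delta$. Letting $\delta\downarrow0$ and using (3.7), we get
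$$n(\hat x-1)=L(1)+o_p(1),\qquad n(G(\hat y,\xi)-1)=nX+\tfrac12\|\hat W\|_F^2+nu^{\mathsf T}\hat Wu+o_p(1).$$
As in (5.6), the term $nu^{\mathsf T}\hat Wu$ is conditionally asymptotically $\mathcal N(0,2r_*^2)$. It is independent of $X$, which completes the proof. □

**Corollary 5.3.** *For $N\sim\tau n^2$ uniform points on the unit sphere, the ratio of the volume of the covering ellipsoid to that of the unit ball converges in probability. The limit is one if $\tau\ge1$, and is smaller than one if $0<\tau<1$.*

**Proof.** The ratio is $\hat x^{n/2}\to e^{v_*/2}$. Here $Y=0$, so $J(r)=rJ(1)$ and $v_*=-\min\{J(1),0\}^2/2$. We have $\sqrt2\,\mathbb E[\pi Z]\le\|\pi\|_2$, with equality for $\pi$ proportional to $[Z]_+$. Since $\|\pi\|_2\ge1$, it follows that $J(1)\ge0$ exactly when $\tau\ge1$. □

**Remark 4.** For the uniform distribution on the ball, Theorem 5.1 applies with $-Y/2$ standard exponential. Whenever $r_*>0$, it gives $\hat P\to\mathrm{Prob}(Y+\sqrt2\,r_*Z>J(r_*))$ in probability.

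## 6. Modification with the unsquared distance

Mafusalov et al. (2018) apply bPOE to $|A\xi-b|=\sqrt{G(y,\xi)}$, where $A=Q^{1/2}$ and $b=Ac$. The counterpart of (2.1) is
$$\tilde x:=\min_y\ \rho_\alpha\big(\sqrt{G(y,\xi^i)}\big)^2.\tag{6.1}$$

**Proposition 6.1.** *Theorems 4.1 and 5.1 remain valid for the optimal value and any minimizer of (6.1).*

**Proof.** For $\alpha=0$ the two problems coincide, so let $\alpha>0$. Let $p,W,s,\delta,\mu$ be those with which Lemma 2.1 was applied in the respective proof. Consider
$$\mathcal C:=\big\{y:\rho_\alpha\big(\sqrt{G(y,\xi^i)}\big)^2\le\hat x\big\}.$$
By Jensen's inequality $\mathcal C$ contains $\hat y$, and hence all minimizers of (6.1). It is connected, being the image, under normalization of the determinant, of the convex set
$$\{(A,b):A\succ0,\ \det A\ge1,\ \rho_\alpha(|A\xi^i-b|)\le\sqrt{\hat x}\}.$$
Write $G_i:=G(y,\xi^i)$. Since $|\sqrt{G_i}-1|\le|G_i-1|$,
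$$\sum p_iG_i\le\Big(\sum p_i\sqrt{G_i}\Big)^2+\frac1{\alpha N}\sum(G_i-1)^2.\tag{6.2}$$

As $N=O(n^2)$, the matrix Bernstein inequality and (A1) give $\sum(u_i^{\mathsf T}Bu_i)^2\prec\|B\|_F^2$, simultaneously for all symmetric traceless $B$. They also give $\|\lambda\sum u_iu_i^{\mathsf T}\|\prec1$. Hence, uniformly over the $y$ covered by Lemma 2.1(ii), the last term of (6.2) is
$$O_\prec\big(\mu^{-4}(s^2+ns^3\delta^2)\big).$$
In both settings this is $o_p(s\delta)$, provided that the exponent $\varepsilon$ in the proof of Theorem 3.1 is small.

With probability tending to one, the continuous function $\sum p_iG_i-\hat x$ therefore cannot equal $s\delta$ on $\mathcal C$. It is nonpositive at $\hat y$, so it is smaller than $s\delta$ on all of $\mathcal C$. Thus Lemma 2.1(ii) holds for every minimizer of (6.1). By (2.2) and (6.2), also $d-o_p(s\delta)\le\tilde x\le\hat x$, so part (i) holds for $\tilde x$. These are the only properties of $\hat x$ and $\hat y$ used in the two theorems. □
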